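# The Time to Phase Locking in a Phase Model with Large Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long two identical oscillators with a large coupling delay take to phase-lock, and what the transient looks like. We use the phase model of Al-Darabsah and Campbell with a general $C^3$ interaction function, and let its delay $\eta$ tend to infinity. We treat all histories whose two phase lags lie on increasing branches of the interaction function with a common range, and whose frequencies lie in that range. The locked frequency is kept away from the ends of the range. The initial phase error may be of order $\eta$.

If a curvature coefficient $\kappa$ has a nonzero limit, we find the exact limit of the worst phase error at times of order $\eta^3$. The worst locking time is asymptotic to $\eta^3$ times an explicit constant involving complete elliptic integrals. If, in addition, one oscillator starts faster than the locked frequency and the other slower, by a margin much larger than $1/\eta$, the phase difference approaches a universal waveform, the logarithm of Jacobi's function dn. At a simple zero of $\kappa$ the locking time acquires a logarithmic factor, which we determine. We apply the results to the interaction functions of Morris–Lecar oscillators.

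## 1 Introduction

Signals between neurons, lasers or electronic clocks take time to travel, and this affects the rhythms that such oscillators can sustain together. For weak coupling of strength $\epsilon$, natural frequency $\Omega$ and a long delay $\tau$, phase reduction leads to a delay differential equation [2]. For two identical oscillators it reads

$$
\varphi_i'(t)=h(x_i(t)),\qquad x_i(t)=\varphi_j(t-\eta)-\varphi_i(t)-\zeta,\qquad i=1,2,\quad j=3-i. \tag{1}
$$

Here $h=H/\Omega$, the interaction function $H$ is $2\pi$-periodic, $\eta=\epsilon\Omega\tau$ and $\zeta=\Omega\tau$. We call $x_1,x_2$ the *lags*.

One approach to (1) is through its phase-locked solutions. Schuster and Wagner [3] found that many coexist for sine coupling, and Earl and Strogatz [4] gave a stability criterion for synchrony. Al-Darabsah and Campbell [1] classified the linear stability of all phase-locked solutions of (1) for general $H$. Noise-induced switching is studied in [5], and basins of attraction are explored numerically in [6]. These results do not say how long a solution that starts far from locking needs to get there.

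A second approach regards one delay interval as a spatial domain [7]. The time scale $\eta^3$ is familiar in this setting. It appears in the diffusion approximation of a linear equation [8] and in rigorous amplitude equations for small solutions near an instability [9]. In spatially extended oscillator systems, slowly varying phases formally obey an integrated Burgers equation [10, 11]. Chatterjee [12] proved convergence to that equation for monotone lattice growth models with slowly varying data. In (1), the analogous restriction is to frequencies within $O(1/\eta)$ of the locked one.

Our first goal is to remove this restriction. The histories we allow have frequency errors of order one and phase errors of order $\eta$. Decay at the linear rate would need a time of order $\eta^3\log\eta$ to remove such an error. We show that a nonzero curvature $\kappa$ eliminates the logarithm, and we compute the sharp constant (Theorem 3.1). The logarithm returns at a simple zero of $\kappa$ (Theorem 3.3). The main step is a decay estimate that is uniform over these histories and requires no convexity of $H$.

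Our second goal is to identify the transient. For nonzero curvature and histories with one fast and one slow oscillator, we show that (1) selects the classical theta function solution of Burgers' equation [13] (Theorem 3.2).

Section 2 defines the class of histories, and Section 3 contains the main results. Section 4 treats Morris–Lecar oscillators, and Section 5 discusses the scope of the results. The decay estimate is proved in the Appendix.

## 2 Phase Model

We assume $H\in C^3$, regard the phases as real numbers, and treat $\eta$ and $\zeta$ as independent parameters.

Fix compact intervals $I_1,I_2$ such that $h'>0$ in their interiors and $h(I_1)=h(I_2)=J$. Let $G_i:J\to I_i$ be the inverse of $h$, and put $G=G_1+G_2$. Translating either interval by a multiple of $2\pi$ affects none of our estimates.

A solution of (1) is **admissible** if its history on $[-\eta,0]$ is Lipschitz, $\varphi_i'\in J$ almost everywhere there, and $x_i(0)\in I_i$ for $i=1,2$.

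**Proposition 2.1.** *An admissible solution satisfies $x_i(t)\in I_i$ for all $t\ge0$. There is a unique $\omega\in J$ with $G(\omega)+2\eta\omega=-2\zeta$, and*

$$
\varphi_1^*=\omega t,\qquad \varphi_2^*=\omega t+\psi,\qquad \psi=\tfrac12\big(G_1(\omega)-G_2(\omega)\big)
$$

*is a phase-locked solution with lags $G_i(\omega)$. Moreover,*

$$
\Big|\omega-\frac1{2\eta}\sum_i\big(\varphi_i(0)-\varphi_i(-\eta)\big)\Big|\le\frac{2\pi}{\eta}. \tag{2}
$$

*Proof.* We have $x_i'=\varphi_j'(t-\eta)-h(x_i)$ almost everywhere. While the delayed frequency lies in $J$, the endpoints of $I_i$ are a subsolution and a supersolution of this scalar equation. Invariance follows by the method of steps. Next,

$$x_1(0)+x_2(0)+\sum_i\big(\varphi_i(0)-\varphi_i(-\eta)\big)=-2\zeta .$$

Hence $-2\zeta$ lies in the range of the strictly increasing function $G(v)+2\eta v$, $v\in J$. The same identity gives (2), because each $I_i$ has length less than $2\pi$. Substitution shows that $\varphi^*$ solves (1). ∎

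If $I_1=I_2$ modulo $2\pi$, then $\varphi^*$ is in-phase or anti-phase. Two different increasing branches give an out-of-phase solution.

Put

$$y_i=\varphi_i-\varphi_i^*,\qquad p_i=y_i',\qquad u_i(t)=y_j(t-\eta)-y_i(t),$$

and let $g_i(p)=G_i(\omega+p)-G_i(\omega)$. For admissible solutions, (1) becomes

$$
g_i\big(y_i'(t)\big)=y_j(t-\eta)-y_i(t). \tag{3}
$$

We therefore use $(\eta,\omega)$ as parameters. Our object is the **phase error**

$$e(t)=\varphi_2(t)-\varphi_1(t)-\psi=y_2(t)-y_1(t).$$

As in [1], let $a=h'(G_1(\omega))$ and $b=h'(G_2(\omega))$. Define

$$
m=\frac1a+\frac1b,\quad \sigma^2=\frac1{a^2}+\frac1{b^2},\quad P=2\eta+m,\quad \gamma=\frac{2\pi^2\sigma^2}{P^3},\quad \kappa=-\frac{G''(\omega)}{\sigma^2}.
$$

For in-phase and anti-phase solutions, $\kappa=H''/H'$ at the locked lag.

**All limits below are taken as $\eta\to\infty$ and $\omega\to\omega_0$, where $\omega_0$ is an interior point of $J$.** We write $\kappa_0=\lim\kappa$. Estimates hold for large $\eta$ and for $\omega$ near $\omega_0$. The constants $C,c>0$ depend only on $h,I_1,I_2,\omega_0$. Note that $|g_i(p)|\le C|p|$ on $J-\omega$.

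Let $\delta(t)$ be the maximum over $i$ of $|p_i(t+)|$ and $\operatorname{ess\,sup}_{[t-\eta,t]}|p_i|$. Let $\mathcal R(t)$ be the smallest interval containing the values of $y_1$ and $y_2$ on $[t-\eta,t]$.

**Proposition 2.2.** *Let $y$ be admissible.*

*(i) Let $t_0\ge0$ and let $w$ be continuous on $[t_0-\eta,t_1]$. Suppose that on $[t_0,t_1]$ it is $C^1$, has $w_i'\in J-\omega$, and satisfies (3) with an error of at most $r$. If $|y_i-w_i|\le d$ on $[t_0-\eta,t_0]$ for $i=1,2$, then*

$$|y_i(t)-w_i(t)|\le d+r\big(1+(t-t_0)/\eta\big),\qquad t_0\le t\le t_1 .$$

*(ii) The function $\delta$ is nonincreasing. The intervals $\mathcal R(t)$ are nested and have length at most $C\eta\delta(t)$.*

*Proof.* (i) Suppose $y_i-w_i>d+r$ at a point of $[t_0,t_0+\eta]$. Then $g_i(y_i')<g_i(w_i')$ there, so $y_i-w_i$ is decreasing. Thus $y_i-w_i\le d+r$ on this interval. The lower bound is similar, and induction completes the proof.

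(ii) For the first claim, apply Proposition 2.1 from time $t$ with $J$ replaced by $J\cap[\omega-\delta(t),\omega+\delta(t)]$. For nesting, apply (i) with $w$ equal to the midpoint of $\mathcal R(t)$. The length is at most $2\eta\delta(t)+|u_1(t)|$. ∎

We call $H$ **unimodal** if it has exactly two critical points per period, both nondegenerate. In this case we take each $I_i$ to be a full increasing branch, so that $J=h(\mathbb R)$. The frequency condition then holds automatically after one delay. Thus *any* solution is admissible from any time $t\ge\eta$ at which both lags lie on increasing branches.

**Proposition 2.3.** *If $H$ is unimodal, there is $\eta_0$ such that for $\eta>\eta_0$ and any $\zeta$, every out-of-phase solution is unstable.*

*Proof.* The lags of such a solution are distinct modulo $2\pi$ and have the same value of $h$. The slopes $a,b$ of $h$ at these lags therefore have opposite signs. Suppose the common value is at distance $d$ from an extreme value $h(x_e)$. By Taylor's formula, both $1/|a|$ and $1/|b|$ equal $(2|h''(x_e)|d)^{-1/2}+O(1)$. Hence $1/a+1/b$ is bounded independently of the solution. For large $\eta$ we get $ab<0$ and $a+b+2\eta ab<0$. These inequalities imply a positive characteristic root [1, Proposition 3.2]. ∎

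In-phase and anti-phase solutions with $H'<0$ are also unstable [1]. So for unimodal $H$ and large delay, our setting includes every linearly stable phase-locked solution.

## 3 Approach to Phase Locking

We will use the nondegeneracy condition

$$
\big(G''(\omega_0),\,G'''(\omega_0)\big)\ne(0,0). \tag{N}
$$

For in-phase and anti-phase solutions it says that $H''$ and $H'''$ do not both vanish at the limiting lag.

**Proposition 3.1 (Uniform decay).** *Assume (N). For every admissible solution and every $r>0$,*

$$
\eta\,\delta(t)\big(|\kappa|+\delta(t)\big)\le r\qquad\text{whenever}\qquad t\ge\eta+C\eta^3\big(r^{-1/2}+r^{-2}\big).
$$

The proof is in the Appendix.

Next we place both oscillators on the circle $\mathbb T=\mathbb R/\mathbb Z$. Define the **profile** $Y^t$ by

$$
Y^t(s/P)=y_1(s),\qquad Y^t(s/P+\tfrac12)=y_2(s),\qquad t-\eta\le s\le t,
$$

and interpolate linearly on the two remaining arcs. These arcs have length $m/(2P)$, and the increments across them are $u_1(t)$ and $u_2(t)$. Hence

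$$
\operatorname{Lip}(Y^t)\le C\eta\,\delta(t),\qquad e(t)=Y^t(t/P+\tfrac12)-Y^t(t/P). \tag{4}
$$

The history **generated** by a smooth function $Y_0$ on $\mathbb T$ is $y_i(s)=Y_0\big(s/P+\frac{i-1}2\big)$. Its values of $p_i$ and $u_i(0)$ are $O(\|Y_0'\|_\infty/\eta)$. It is therefore admissible when this quantity is small.

We write

$$\vartheta_T(\xi)=\sum_{n\in\mathbb Z}\mathrm e^{-n^2T}\mathrm e^{2\pi \mathrm i n\xi}$$

for the heat kernel on $\mathbb T$. By the Cole–Hopf transformation [13], the solution of

$$
4\pi^2Y_T=Y_{\xi\xi}+\beta Y_\xi^2,\qquad Y(\cdot,0)=Y_0, \tag{5}
$$

is $\beta^{-1}\log(\vartheta_T*\mathrm e^{\beta Y_0})$ if $\beta\ne0$, and $\vartheta_T*Y_0$ if $\beta=0$. The next proof follows the standard argument for monotone, consistent schemes [14].

**Proposition 3.2.** *Consider a sequence of admissible solutions, times $t_0\ge0$ and numbers $B>0$, with $B=o(\eta^{1/2})$ and $B\kappa\to\beta$. If $Y^{t_0}/B\to Y_0$ uniformly, then $Y^{t_0+T/\gamma}/B$ converges to the solution of (5), uniformly in $\xi$ and in bounded $T\ge0$.*

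*Proof.* Fix $\varrho>0$. Approximate $\mathrm e^{\beta Y_0}$, or $Y_0$ if $\beta=0$, by a trigonometric polynomial. This gives a smooth solution $\bar Y$ of the equation in (5), defined also for slightly negative $T$, with $|\bar Y-Y|\le\varrho$ for $T\ge0$. Set

$$
w(t)=B\bar Y\big(t/P,\gamma(t-t_0)\big),\qquad w_1=w,\qquad w_2(t)=w(t+\eta)+g_1\big(w'(t+\eta)\big).
$$

Equation (3) holds exactly for $i=1$. With $s=t+\eta$, the error for $i=2$ is

$$
w(s-2\eta)-w(s)-g_1(w')-g_2\big(w'+g_1'(w')w''\big),
$$

where $w'$ and $w''$ are evaluated at $s$. Use $2\eta=P-m$ and the periodicity of $\bar Y$. Up to terms $O((B+B^3)\eta^{-3})$, Taylor's formula gives

$$
w(s-2\eta)-w(s)=B\Big(\frac mP\bar Y_\xi+\frac{m^2}{2P^2}\bar Y_{\xi\xi}-P\gamma\bar Y_T\Big),
$$

$$
g_1(w')+g_2\big(w'+g_1'(w')w''\big)=B\Big(\frac mP\bar Y_\xi+\frac{\bar Y_{\xi\xi}}{abP^2}-\frac{B\kappa\sigma^2}{2P^2}\bar Y_\xi^2\Big).
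$$

Since $m^2-2/(ab)=\sigma^2$, the error equals

$$
\frac{B\sigma^2}{2P^2}\big(\bar Y_{\xi\xi}+B\kappa\bar Y_\xi^2-4\pi^2\bar Y_T\big)+O\big((B+B^3)\eta^{-3}\big)=o(B\eta^{-2}).
$$

A bounded range of $T$ contains $O(\eta^2)$ delay intervals. Proposition 2.2(i) therefore gives $|y_i-w_i|\le(\varrho+o(1))B$. Also,

$$w_i(s)=B\bar Y\big(s/P+\tfrac{i-1}2,\gamma(t-t_0)\big)+O(B/\eta),\qquad s\in[t-\eta,t].$$

Letting $\varrho\to0$ proves the claim. ∎

**Proposition 3.3.** *Let $\kappa_0\ne0$. Every sequence of admissible solutions has a subsequence for which, after a constant is subtracted from each solution,*

$$
Y^{T/\gamma}\longrightarrow\frac1{\kappa_0}\log(\vartheta_T*\mu),
$$

*where $\mu$ is a probability measure on $\mathbb T$. The convergence is uniform on $\mathbb T\times[T_0,\infty)$ for each $T_0>0$.*

*Proof.* By Proposition 3.1 with $r$ large, $\eta\delta(T/\gamma)$ is bounded for each $T>0$. Subtract a point of $\bigcap_t\mathcal R(t)$ from each solution. By (4) and a diagonal argument, we may assume that the profiles converge uniformly at $T=1/n$ for every integer $n\ge1$.

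Proposition 3.2 with $B=1$ now gives convergence, locally uniformly in $T>0$, to $\kappa_0^{-1}\log Z$. Here $Z>0$ and $Z(T)=\vartheta_{T-1/n}*Z(1/n)$ for $T>1/n$. The integral of $Z$ is constant, and we make it equal to one by adjusting the subtracted constants. Any weak limit point $\mu$ of $Z(1/n)$ satisfies $Z(T)=\vartheta_T*\mu$.

Finally, $Z(T)\to1$ as $T\to\infty$ and the intervals $\mathcal R(t)$ are nested. This gives uniformity for large $T$. ∎

### 3.1 The locking time

For a tolerance $\alpha>0$, let $t_{\rm lock}(\alpha)$ be the least time after which *every* admissible solution satisfies $|e(t)|\le\alpha$.

Let $\mathbf K(k)$ be the complete elliptic integral of the first kind, and let $k'=\sqrt{1-k^2}$. If $T=\pi\mathbf K(k')/\mathbf K(k)$, then [15, Chapters 21–22]

$$
\frac{\vartheta_T(\xi)}{\vartheta_T(\xi+\frac12)}=\frac{\operatorname{dn}(2\mathbf K(k)\xi,k)}{\sqrt{k'}}. \tag{6}
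$$

**Theorem 3.1.** *Let $\kappa_0\ne0$. For each $T>0$,*

$$
\sup_{\text{admissible solutions}}\ \sup_{t\ge T/\gamma}|e(t)|\ \longrightarrow\ A(T):=\frac1{|\kappa_0|}\log\frac{\vartheta_T(0)}{\vartheta_T(\frac12)} .
$$

*Consequently, for each $\alpha>0$,*

$$
t_{\rm lock}(\alpha)\sim\frac{4\eta^3}{\pi\sigma^2}\,\frac{\mathbf K(k')}{\mathbf K(k)},\qquad k'=\mathrm e^{-2|\kappa_0|\alpha}. \tag{7}
$$

*Proof.* With $q=\mathrm e^{-T}$, Jacobi's product formula is

$$\vartheta_T(\xi)=\prod_{n\ge1}(1-q^{2n})\big(1+2q^{2n-1}\cos2\pi\xi+q^{4n-2}\big).$$

Thus $\vartheta_T$ is largest at $0$ and smallest at $\frac12$. The formula also shows that $A$ decreases continuously and strictly from $\infty$ to $0$.

For any probability measure $\mu$ we have $\vartheta_T(\frac12)\le\vartheta_T*\mu\le\vartheta_T(0)$. The upper bound follows from (4) and Proposition 3.3, applied to a sequence of nearly worst solutions.

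For the lower bound, fix $T'>0$ and take the history generated by $\kappa_0^{-1}\log\vartheta_{T'}$. Let $t$ be the first multiple of $P$ after $T/\gamma$. By Proposition 3.2, $|e(t)|\to A(T+T')$. Now let $T'\to0$.

It follows that $\gamma t_{\rm lock}(\alpha)\to A^{-1}(\alpha)$. By (6) at $\xi=0$, we have $A(T)=-(2|\kappa_0|)^{-1}\log k'$. This gives (7). ∎

**Remark 3.1.** For large $T$, $A(T)\sim4\mathrm e^{-T}/|\kappa_0|$. The rate in this expression comes from the linearization. The prefactor is a nonlinear effect and does not depend on the size of the initial error.

### 3.2 The waveform of the transient

Call a sequence of admissible histories **split** if $p_1\le-\Delta$ and $p_2\ge\Delta$ almost everywhere on $[-\eta,0]$, where $\eta\Delta\to\infty$. The roles of the two oscillators may be exchanged.

**Theorem 3.2.** *Let $\kappa_0\ne0$. Consider admissible histories that are split, or that stay within a bounded uniform distance of split histories with the same $(\eta,\omega)$. Define $k=k(t)$ by $\gamma t=\pi\mathbf K(k')/\mathbf K(k)$. Then, for every $T_0>0$,*

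$$
\inf_{\xi_0\in\mathbb T}\ \sup_{t\ge T_0/\gamma}\left|e(t)-\frac1{\kappa_0}\log\frac{\operatorname{dn}\big(2\mathbf K(k)(t/P-\xi_0),k\big)}{\sqrt{k'}}\right|\longrightarrow0. \tag{8}
$$

*Proof.* By (4) and (6), it suffices to show that every measure $\mu$ obtained from Proposition 3.3 is a point mass. We count sign changes, in the manner of Mallet-Paret and Sell [16].

*Step 1.* Let $z=y-\bar y$ be the difference of two admissible solutions. At time $t$, list the values of $z_1$ on $[t-\eta,t]$ in order, followed by those of $z_2$. Say that $z$ *alternates* if the list contains four entries of alternating strict signs. This property is unchanged by cyclic rotation of the list. We claim that alternation at time $t+\eta$ implies alternation at time $t\ge0$.

By (3), $z_i'(s)$ has the sign of $z_j(s-\eta)-z_i(s)$. Suppose $z_i(s_1)\le0<z_i(s_2)$ with $t\le s_1<s_2\le t+\eta$. At some $s\in(s_1,s_2)$ both $z_i$ and $z_i'$ are positive, and so $z_j(s-\eta)>0$. The same holds with signs reversed.

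Hence any alternating pattern of $z_i$ on $[t,t+\eta]$ also occurs in the list consisting of $z_i(t)$ followed by the values of $z_j$ on $[t-\eta,t]$. Joining these lists for $i=1,2$ gives, in cyclic order, the list at time $t$ with two entries doubled. This proves the claim.

*Step 2.* Suppose the histories of $y$ are split, and normalize $y$ as in Proposition 3.3. Let $Z_0$ be any smooth positive function on $\mathbb T$, and let $\bar y$ have the history generated by $\kappa_0^{-1}\log Z_0$. Its slopes are $O(1/\eta)$.

For large $\eta$, one component of $z$ is then strictly decreasing on $[-\eta,0]$ and the other strictly increasing. So $z$ does not alternate at time $0$, and hence not at any multiple of $\eta$. By Propositions 3.2 and 3.3, for no $T>0$ does

$$\vartheta_T*\mu-\vartheta_T*Z_0$$

take four alternating strict signs around the circle.

Suppose the support of $\mu$ contains two points. Choose disjoint closed arcs $U_1,\dots,U_4$ in cyclic order, with $\mu(\operatorname{int}U_l)>0$ for $l=1,3$. Choose $Z_0$ with

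$$\int_{U_l}Z_0<\mu(\operatorname{int}U_l)\quad(l=1,3),\qquad \int_{U_l}Z_0>1\quad(l=2,4).$$

For small $T$, the integrals of $\vartheta_T*\mu-\vartheta_T*Z_0$ over the four arcs alternate in sign. This is a contradiction, so $\mu$ is a point mass.

*Step 3.* Suppose instead that the histories of $y$ are within distance $M$ of split histories $\hat y$. By Proposition 2.2(i), $|y_i-\hat y_i|\le M$ for all time. Along a common subsequence, the ratio $(\vartheta_T*\mu)/(\vartheta_T*\hat\mu)$ is then bounded independently of $T$. Letting $T\to0$ shows that $\mu$ is bounded by a multiple of the point mass $\hat\mu$. Hence $\mu=\hat\mu$. ∎

The theorem covers the simplest detuned initial conditions, even when the lags start on a decreasing branch.

**Proposition 3.4.** *Let $H$ be unimodal. Fix $\nu_1\ne\nu_2$ in the interior of $h(\mathbb R)$, and suppose $\kappa\neq0$ at $\omega_0=(\nu_1+\nu_2)/2$. Take the histories $\varphi_i(t)=\nu_it+c_i$. Assume that each $x_i(0)$ stays a fixed distance from the repelling equilibria of $x'=\nu_j-h(x)$. Then the solution is admissible after a bounded time, $\omega=\omega_0+O(1/\eta)$, and (8) holds.*

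*Proof.* On $[0,\eta]$ the lag $x_i$ solves $x'=\nu_j-h(x)$. The attracting equilibria of this equation are interior to the increasing branches. Both lags therefore lie on such branches at a time $t_0$ independent of $\eta$.

Restart the solution at $t_0$. Then (2) gives the estimate for $\omega$. Up to a common constant, the new history of $y$ is within $O(1)$ of

$$\hat y_1(s)=-\tfrac12(\nu_2-\nu_1)s,\qquad \hat y_2(s)=\tfrac12(\nu_2-\nu_1)(s+\eta).$$

This history has $u_1(0)=u_2(0)=0$, and it is admissible and split. Theorem 3.2 applies, and a bounded shift of time does not affect (8). ∎

### 3.3 Vanishing curvature

**Theorem 3.3.** *Suppose $\kappa_0=0$ and $G'''(\omega_0)\ne0$. For each $\alpha>0$,*

$$
t_{\rm lock}(\alpha)\sim\frac{4\eta^3}{\pi^2\sigma^2}\log\Lambda,\qquad \Lambda=\frac1{|\kappa|+\eta^{-1/2}}.
$$

*Proof.* Put $B(t)=\eta\delta(t)$, and let $F(t)$ be the modulus of the first Fourier coefficient of $Y^t$. By (4), every nonconstant Fourier coefficient of $Y^t$ is at most $CB(t)$ in modulus. Comparing antipodal points of the profile gives

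$$
2F(t)\le\max_{[t-\eta,t]}|e|\le CB(t). \tag{9}
$$

*Step 1.* We claim that there is a constant $C_0$ with the following property. For each $T\ge2$ there is $\theta>0$ such that, for large $\eta$ and $\omega$ near $\omega_0$, the inequality $B(t)\le\theta\Lambda$ implies

$$
|F(t')-\mathrm e^{-T}F(t)|\le \mathrm e^{-4T}B(t),\qquad B(t')\le C_0\big(\mathrm e^{-T}F(t)+\mathrm e^{-4T}B(t)\big), \tag{10}
$$

where $t'=t+T/\gamma$.

Arguing by contradiction, it suffices to verify (10) along a subsequence of any sequence with $0<B:=B(t)=o(\Lambda)$. After subtracting constants, we may assume $Y^t/B\to Y_0$. Proposition 3.2 applies with $\beta=0$ and gives the first inequality.

By the energy estimate (A.2) of the Appendix,

$$\int_{t+\eta}^\infty\sum_i(p_i')^2\le CB^2/\eta .$$

Hence some delay interval $W\subset[t'-1/\gamma,t']$ contributes at most $CB^2/\eta^3$ to this integral. The second derivatives of the functions $\xi\mapsto y_i(P\xi)/B$ are then bounded in $L^2(W/P)$.

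Along a subsequence, these functions approach $(\vartheta_{T''}*Y_0)(\xi+\frac{i-1}2)$ uniformly, for some $T''\in[T-1,T]$. By interpolation they do so in $C^1$. Since $\delta$ is nonincreasing,

$$
\limsup\frac{B(t')}{B}\le\big\|\partial_\xi(\vartheta_{T''}*Y_0)\big\|_\infty\le C\big(\mathrm e^{-T}|\widehat{Y_0}(1)|+\mathrm e^{-4T}\big).
$$

This constant does not depend on $T$, and the claim follows.

*Step 2: upper bound.* By Proposition 3.1 with $r$ small, $B(t)\le\theta\Lambda$ once $\gamma t$ exceeds a constant depending on $T$. By (10), each further step of length $T/\gamma$ multiplies $B$ by at most $C_1\mathrm e^{-T}$, with $C_1$ independent of $T$. For large $T$, (9) gives

$$\limsup\frac{\gamma t_{\rm lock}}{\log\Lambda}\le\frac{T}{T-\log C_1}.$$

*Step 3: lower bound.* Take the history generated by $(\Lambda/\log\Lambda)\cos2\pi\xi$. It satisfies $B(0)=o(\Lambda)$ and $B(0)\le MF(0)$ for a constant $M\ge3C_0$. Choose $T\ge2$ with $M\mathrm e^{-3T}\le\frac12$. If $B(t)\le MF(t)$, then (10) gives

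$$F(t')\ge\tfrac12\mathrm e^{-T}F(t),\qquad B(t')\le3C_0F(t')\le MF(t').$$

By induction and (9),

$$\liminf\frac{\gamma t_{\rm lock}}{\log\Lambda}\ge\frac{T}{T+\log2}.$$

Letting $T\to\infty$ in both bounds completes the proof. ∎

**Remark 3.2.** For $H=\sin$, condition (N) always holds and $\kappa=-\tan x^*$, where $x^*$ is the locked lag. Theorem 3.1 applies whenever $\omega_0\ne0$. If $\omega=O(\eta^{-1/2})$, Theorem 3.3 gives $t_{\rm lock}\sim\eta^3\log\eta/(\pi^2\Omega^2)$. Thus the worst locking time is larger by a logarithmic factor at the natural frequency than at any other fixed interior frequency.

## 4 Application to Morris–Lecar oscillators

In [1], two four-mode interaction functions $H_I$ and $H_{II}$ represent Morris–Lecar oscillators with diffusive coupling. We first check that both are unimodal.

Let $r_n$ be the amplitude of the $n$th harmonic of $H'$, and suppose

$$\Big(\sum_{n\ge2}r_n\Big)^2+\Big(\sum_{n\ge2}nr_n\Big)^2<r_1^2 .$$

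As the higher harmonics are scaled down to zero, no double zero of $H'$ can occur. So $H'$ has exactly two zeros per period, both simple. The coefficients in [1] give the following bounds, which imply the inequality.

| | $r_1$ | $\sum_{n\ge2}r_n$ | $\sum_{n\ge2}nr_n$ |
|---|---|---|---|
| $H_I$ | $>5.59$ | $<2.04$ | $<4.72$ |
| $H_{II}$ | $>1.67$ | $<0.23$ | $<0.50$ |

Propositions 2.3 and 3.4 therefore apply to both functions. In particular, all their out-of-phase solutions are unstable for sufficiently large $\eta$, in agreement with the numerical observations of [1].

To indicate the time scales, take the in-phase solution of [1, Table 1] for $H_I$ with $\epsilon=0.05$, $\tau=190$ and $\omega=0.101849$. Its lag is approximately $0.01$, where $H_I'\approx3.19$ and $H_I''\approx2.97$. Hence $\kappa\approx0.93$, $a\eta\approx30$ and $1/\gamma\approx205\,\eta$. The approximation $t_{\rm lock}\approx A^{-1}(\alpha)/\gamma$ gives:

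| Tolerance $\alpha$ (radians) | $1$ | $0.1$ | $0.01$ |
|---|---|---|---|
| $A^{-1}(\alpha)$ | $1.52$ | $3.76$ | $6.06$ |
| Number of delay intervals | $310$ | $770$ | $1240$ |

These numbers are evaluations of the limiting formula. They are not simulations, and we have no error bound at this value of the delay.

## 5 Conclusions

We studied the transient that precedes phase locking in (1), for admissible histories and locked frequencies interior to $J$. As $\eta\to\infty$, we found:

- For nonzero curvature, the worst locking time is of order $\eta^3$, with the sharp constant in (7).
- For nonzero curvature and split histories, the phase error follows the waveform (8). The history affects this waveform only through the locked frequency and a translation.
- At a simple zero of the curvature, the worst locking time is of order $\eta^3\log\Lambda$.

The linear stability of a phase-locked solution depends on $H$ only through the slopes $a$ and $b$ [1]. When $\kappa_0\ne0$, one further number, $\kappa$, determines the worst admissible transient on the time scale $\eta^3$.

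The results concern the phase model. Transferring them to the full oscillator equations requires control of the phase reduction over slow times of order $\eta^3$, which we have not attempted. Nor have we bounded the time an arbitrary solution takes to become admissible, since a solution may linger near an unstable phase-locked state. It would be interesting to extend Proposition 3.1 to networks in which each oscillator receives several inputs.

## Appendix: Proof of Proposition 3.1

We combine an energy estimate with an interaction identity. The identity adapts to (3) an idea from Tartar's treatment of scalar conservation laws [17]; see [18] for a quantitative version in that setting.

Let $t_0\ge\eta$ and $\delta(t_0)\le d$, where $0<d\le|J|$. Put

$$\ell=|\kappa|+d,\qquad R=\eta d\ell .$$

We will show that

$$\delta(t)\le d/2\quad\text{for}\quad t\ge t_0+C\eta^3\big(R^{-1/2}+R^{-2}\big). \tag{$*$}$$

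This implies the proposition. Start from $t_0=\eta$ and $d=|J|$, and apply $(*)$ repeatedly as long as $R>r$. Each application at least halves $R$, so the waiting times sum to at most $C\eta^3(r^{-1/2}+r^{-2})$.

By Proposition 2.2(ii), we may subtract a constant so that $|y_i|\le C\eta d$ for $t\ge t_0-\eta$. A tilde denotes evaluation at $t-\eta$. For $t\ge t_0$ we have

$$u_i'=\tilde p_j-p_i,\qquad p_i'=h'(x_i)u_i' .$$

Let $\Phi$ be a function on $J-\omega$ with $\Phi(0)=\Phi'(0)=0$, whose derivative has Lipschitz constant $L$ on $|p|\le d$. Define

$$Q_i(u)=\int_0^u\Phi'\big(g_i^{-1}(v)\big)\,dv .$$

Then $|\Phi(p_i)|+|Q_i(u_i)|\le CLd^2$, and Taylor's formula gives

$$
\Phi(\tilde p_j)-\Phi(p_i)=\frac d{dt}Q_i(u_i)+\rho_i,\qquad|\rho_i|\le\tfrac12L(u_i')^2. \tag{A.1}
$$

If the left side is summed over $i$ and integrated over $[t_0,t_1]$, only integrals over $[t_0-\eta,t_0]$ and $[t_1-\eta,t_1]$ remain.

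**Step 1: energy.** Take $\Phi=p^2/2$, for which $\rho_i=\frac12(u_i')^2$. We obtain

$$
\int_{t_0}^\infty\sum_i\big((u_i')^2+(p_i')^2\big)\,dt\le C\eta d^2. \tag{A.2}
$$

**Step 2: interaction.** Let $g=g_1+g_2$, and now choose

$$\Phi'(p)=g'(0)^{-2}-g'(p)^{-2}.$$

We have $g'=\sum_i1/h'$ and $g''=-\sum_ih''/(h')^3$, with the derivatives of $h$ evaluated at $G_i(\omega+p)$. Therefore

$$|\Phi''|=2|g''|/(g')^3\le2\max|h''| .$$

So $\Phi'$ is Lipschitz up to the ends of $J-\omega$, even if $h'$ vanishes at the ends of $I_i$. Near $p=0$ we also have $|g''(p)|\le C(|\kappa|+|p|)$. Thus $L\le C\ell$.

Define $V_i(p)=p\,Q_i(g_i(p))-g_i(p)\Phi(p)$. Multiplying (A.1) by $\tilde y_j=y_i+u_i$ and rearranging gives

$$
V_i(p_i)=y_i\Phi(p_i)-\tilde y_j\Phi(\tilde p_j)+\frac d{dt}\Big[y_iQ_i(u_i)+\int_0^{u_i}vQ_i'(v)\,dv\Big]+\tilde y_j\rho_i .
$$

Sum over $i$ and integrate. The first two terms again leave only integrals over two delay intervals, and (A.2) controls the last term. For every $t_1>t_0$,

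$$
\int_{t_0}^{t_1}\big(V_1(p_1)+V_2(p_2)\big)\,dt\le C\ell\eta^2d^3. \tag{A.3}
$$

**Step 3: positivity.** The sum $V=V_1+V_2$ satisfies

$$
V(p)=\frac12\int_0^p\!\!\int_0^p\big(\Phi'(v)-\Phi'(s)\big)\big(g'(v)-g'(s)\big)\,dv\,ds .
$$

The integrand is nonnegative because $\Phi'$ is an increasing function of $g'$. For small $|p|$ it is at least $c\,(g'(v)-g'(s))^2$. Uniformly for $v,s\in[0,1]$ and $\omega$ near $\omega_0$,

$$g'(pv)-g'(ps)=p\big[g''(0)(v-s)+\tfrac12g'''(0)\,p\,(v^2-s^2)+o(p)\big].$$

The functions $v-s$ and $v^2-s^2$ are linearly independent in $L^2([0,1]^2)$. Also, (N) gives $|g''(0)|+|g'''(0)p|\ge c(|\kappa|+|p|)$ for $|p|\le1$. It follows that

$$
V(p)\ge c\,(|\kappa|+|p|)^2p^4 \tag{A.4}
$$

for small $|p|$. Since $V$ does not decrease as $p$ moves away from $0$, (A.4) holds on all of $J-\omega$ with a smaller $c$.

**Step 4: unequal branches.** In (A.3), $V_1$ and $V_2$ have different arguments and need not be separately nonnegative. To handle this, choose a smooth map $\chi:J\to\operatorname{int}J$ that equals the identity on a fixed neighbourhood of $\omega_0$ and is uniformly close to the identity elsewhere. Put

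$$S(p)=\tfrac12(V_1-V_2)\big(\chi(\omega+p)-\omega\big).$$

Then $S(0)=S'(0)=0$ and $|S''|\le C$.

The functions $V_i$ are equicontinuous as $\omega$ varies. By (A.4), $V\ge c$ when $\omega+p$ lies outside the chosen neighbourhood. So if $\chi$ is close enough to the identity, then $|S-\frac12(V_1-V_2)|\le V/4$. This means

$$V_1-S\ge V/4,\qquad V_2+S\ge V/4 .$$

Apply (A.1) to $S$ with $i=1$. Together with (A.2), this gives

$$\Big|\int_{t_0}^{t_1}\big(S(p_2)-S(p_1)\big)\,dt\Big|\le C\eta d^2 .$$

Adding this to (A.3), we obtain

$$
\int_{t_0}^\infty\big(V(p_1)+V(p_2)\big)\,dt\le C\eta d^2(R+1). \tag{A.5}
$$

**Step 5: counting delay intervals.** Let $E_i=\{t\ge t_0:|p_i(t)|\ge d/4\}$. By (A.4) and (A.5), the measures of these sets satisfy

$$M:=|E_1|+|E_2|\le C\eta^3\big(R^{-1}+R^{-2}\big).$$

Suppose $\delta(t_0+N\eta)>d/2$. Since $\delta$ is nonincreasing, each of the first $N$ delay intervals after $t_0$ contains a point where some $|p_i|$ exceeds $d/2$. For that $i$ there are two cases.

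- The whole interval lies in $E_i$. This happens for at most $M/\eta$ intervals.
- The interval contains a subinterval of $E_i$ on which $p_i$ changes by at least $d/4$. By the Cauchy–Schwarz inequality and (A.2), the number of such intervals is at most
$$\frac4d\sum_i\int_{E_i}|p_i'|\,dt\le C(\eta M)^{1/2}.$$

Hence $N\le C\eta^2(R^{-1/2}+R^{-2})$. Because $R\le C\eta$, the same bound holds for $N+1$ with a larger constant. This proves $(*)$. ∎
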